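# Option-Implied Estimation Below the Tick Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately option prices, deltas and the risk-neutral density can be estimated from quotes that are rounded to a tick. We assume that prices are homogeneous in the strike and the forward, that the observed forward is drawn from a bounded density, and that the return density is positive and $p$-smooth on the relevant range. Prices at $n$ equidistant strikes with spacing $\Delta$ are perturbed by i.i.d. centered noise of variance $\sigma^2\le1$, possibly zero, and rounded to a tick $\tau\le\Delta$, where $\tau+\sigma\ge\Delta^{p+2}$. We construct a density estimator that uses no knowledge of the noise and has mean absolute error of order at most
$$
\Big(\frac{\tau}{n}\Big)^{\frac{p}{p+3}}+\Big(\frac{\sigma^2+\sigma\tau}{n}\Big)^{\frac{p}{2p+5}} .
$$
For zero or Gaussian noise this rate is minimax, as are the corresponding rates for prices and deltas. Under pure rounding with $\tau\asymp\Delta^2$, every estimator that is linear in the quotes has a worst-case risk larger by a power of $n$. The proof rests on a lattice point estimate: the randomness of the forward alone produces square-root cancellation among the rounding errors at neighboring strikes.

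## 1 Introduction

A cross-section of option prices reveals the risk-neutral density (RND) of the underlying asset, and with it risk measures such as the VIX. How precisely it does so depends on the errors in the quotes. These errors are usually modeled as centered noise, independent or weakly dependent across strikes. Vladimirov (2023) develops the iCOS estimators of prices, deltas and the RND under such an assumption. In his application to S&P 500 options, however, most fitted errors lie within one tick of zero, and he suggests the minimum tick size as their main source.

Rounding errors do not fit the noise model. They are functions of the true prices, so one smooth curve determines all of them, and they need not average out. On the other hand, a rounded quote places exact bounds on the true price. It is therefore unclear whether the tick makes estimation harder or easier than the usual theory predicts.

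In this paper, we find the minimax rates for prices, deltas and the RND when $n$ equidistant quotes contain zero or Gaussian noise of variance $\sigma^2$ and are rounded to a tick $\tau$ no larger than the strike spacing. We assume homogeneous prices and a positive Hölder density, and we average the risk over a continuously distributed forward price. The upper and lower bounds match up to constants whenever the quote errors are at least as large as the interpolation error. The upper bounds hold for all i.i.d. centered noise with the same variance.

The customary approximation treats rounding as extra noise and assigns each quote the variance $\sigma^2+\tau^2/12$. The rates show that the effective variance, in a window of $L$ strikes, is instead of order
$$
\sigma^2+\sigma\tau+\frac{\tau^2}{L}.
$$
Under pure rounding, $L$ quotes thus locate the price to within $\tau/L$ rather than $\tau/\sqrt L$. Our estimator achieves this by rounding the fitted prices before comparing them with the quotes. When the tick is comparable to the price of a butterfly spread on adjacent strikes, no estimator that is linear in the quotes can achieve it. This applies to iCOS and to kernel and series regressions of prices, as long as their tuning parameters do not depend on the quotes.

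The main difficulty is the lack of randomness. Under pure rounding, a single random number, the forward price, has to play the role of $n$ independent errors. By homogeneity, a change in the forward dilates the price curve, while strikes and ticks form a fixed lattice. We prove a variance bound of Poisson order for the number of lattice points near a short arc of the dilated curve. It holds for every admissible shape of the curve, with no logarithmic loss.

Non-parametric estimation of the RND builds on Breeden and Litzenberger (1978). It includes kernel methods (Aït-Sahalia and Lo, 1998), constrained local polynomials (Aït-Sahalia and Duarte, 2003) and sieves (Lu and Qu, 2021). Andersen et al. (2021) study dependence among observation errors. Lim and Zhang (2026) obtain sharp minimax rates from randomly located basket quotes at all bounded noise levels. They also allow a bounded systematic error, whose worst-case effect does not decrease with $n$. Our results show that rounding is much more benign than such an error. The rounding of a price observed over time, studied by Delattre and Jacod (1997) and Li and Mykland (2015), differs from our problem because each observation brings a new Brownian increment.

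Our paper is also related to quantization and boundary estimation. The advantage of reconstructions that reproduce quantized data goes back to Thao and Vetterli (1994). Rapp, Dawson and Goyal (2019) describe the transition between rounding and Gaussian noise for a constant signal with independent dither. The exponent that we obtain under pure rounding is familiar from boundary estimation with independent design points or errors (Korostelev and Tsybakov, 1993; Jirak, Meister and Reiß, 2014). On a regular grid, Hall and Raimondo (1997, 1998) come within logarithmic factors of the optimal rate for local linear approximation. We treat every smoothness $p>0$ of the density, use no dither, and allow noise of unknown law.

Our lattice point argument borrows its central idea from Huang (2020), who iterates Poisson summation between a hypersurface and its projective dual. A related recursion appears in Robert and Sargos (2006). In those works the iteration costs a factor that grows with the size of the problem. Here each step reduces the size by the width of the estimation window, so boundedly many steps suffice. The same localization accommodates densities of low smoothness, and the argument is uniform in the aspect ratio of the lattice.

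Section 2 presents the model and the cancellation result. Section 3 contains the estimators and the main theorem, Section 4 treats the VIX, and Section 5 concludes. Appendix A contains the proofs and Appendix B two complements.

## 2 Rounding errors in option prices

In this section, we describe the true prices and then state the cancellation property on which the estimators rely.

### 2.1 Option-implied information

Fix a maturity $T$. Interest rates and dividends are zero, so the forward price $F$ equals the spot price. Strikes range over a fixed interval $[\alpha,\beta]$, with the currency unit chosen so that $\alpha\ge1$.

**Assumption 1.** The forward $F$ has a fixed bounded density supported in $[F_-,F_+]\subset(\alpha,\beta)$. The risk-neutral law $\mu$ of $S_T/F$ does not depend on $F$.

The second condition is the homogeneity used for model-free deltas by Bates (2005), Alexander and Nogueira (2007) and Vladimirov (2023). The first says that the level of the underlying on the observation day is not tuned to the grid. Appendix B.2 shows that it cannot simply be dropped.

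Put $J_0=[\alpha/F_+,\beta/F_-]$. Fix compact intervals $I,U\subset(0,\infty)$ with $J_0\subset\operatorname{int}I$ and $I\subset\operatorname{int}U$. Fix $p>0$ and write
$$s=p+2 .$$
The Hölder space $C^p$ is defined with $\lceil p\rceil-1$ derivatives.

**Assumption 2.** The law $\mu$ belongs to the class $\mathcal M$ of probability laws on $[0,\infty)$ with mean one that have on $U$ a density $q$ with $q\ge1/B$ and $\|q\|_{C^p(U)}\le B$. The constant $B$ is large enough that some lognormal law $\mu_0$ with mean one satisfies both bounds strictly.

Let $c(u)=\int(z-u)_+\,\mu(dz)$. The call and put prices at strike $K$ have the form $F\,o(K/F)$, with $o(u)=c(u)$ and $o(u)=c(u)-1+u$, respectively. The out-of-the-money price $O_0(K)$ is the put price for $K\le F$ and the call price otherwise. At a strike $x\in[\alpha,\beta]$, our targets are the call price, the call delta and the RND:
$$
\theta_0(x)=Fc(x/F),\qquad \theta_1(x)=c(x/F)-\frac xF\,c'(x/F),\qquad \theta_2(x)=\frac1F\,q(x/F).
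$$

Constants in $\lesssim$ and $\asymp$ may depend on the objects fixed above and on fixed weight functions. They never depend on $\mu$, the number of strikes, the tick or the noise. We write $e(y)=\exp(2\pi\mathrm iy)$.

### 2.2 Cancellation across strikes

The strikes are $K_i=\alpha+(i-1)\Delta$ for $i=1,\dots,n$, with $\Delta=(\beta-\alpha)/(n-1)$. Rounding to the tick $\tau$ is denoted by
$$\langle y\rangle=\tau\lfloor y/\tau+1/2\rfloor ,$$
with $\langle y\rangle=y$ if $\tau=0$.

Call a smooth function $o$ on $I$ *$h$-regular* if, with fixed constants,
$$
|o|\asymp|o'|\asymp|o-uo'|\asymp o''\asymp1,\qquad |o^{(2+j)}|\lesssim_j h^{-j}\quad(j\ge1).\tag{1}
$$
Under Assumption 2, the call and put functions satisfy the first group of conditions. For the call, $-c'(u)=\mu(u,\infty)$ and $c(u)-uc'(u)=\int_{z>u}z\,\mu(dz)$, and the put is analogous. Smoothing either function at scale $h$ makes it $h$-regular.

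**Proposition 1.** *Suppose Assumption 1 holds, and fix $A>0$ and $V\in C_c^\infty(\mathbb R)$. There is $h_0>0$ with the following property. Let*
$$h^A\le\tau\le\Delta\le h\le h_0 ,$$
*let $o$ be $h$-regular, and let $x\in[\alpha,\beta]$ be such that $V((\cdot-x)/h)$ is supported in $[\alpha,\beta]$. Put $L=h/\Delta$, $V_i=V((K_i-x)/h)$ and $y_i=Fo(K_i/F)$.*

*(a) If $1\le H\le L$ and $|b_m|\le1$, then*
$$
\mathbb E\Big|\sum_iV_i\sum_{0<|m|\le H}b_m\,e(my_i/\tau)\Big|^2\lesssim LH .
$$

*(b) If $V\ge0$, then for all real $z,z'$,*
$$
\mathbb E\Big|\sum_iV_i\big(\langle y_i+z\rangle-\langle y_i+z'\rangle-(z-z')\big)\Big|^2\lesssim L\tau|z-z'|+\tau^2 .
$$

*The constants may depend on $A$, on $V$ and on the constants in (1).*

The expectation is over $F$ only. Part (a) gives the order that would hold if the positions of the prices within their ticks were independent and uniform. Part (b) shows that raising all prices by $z<\tau$ changes about $Lz/\tau$ quotes in the window. A shift therefore becomes visible once it exceeds a multiple of $\tau/L$.

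## 3 Estimation

In this section, we define the estimators, establish their optimality and compare them with linear methods.

### 3.1 The observation scheme

**Assumption 3.** We observe $F$ and
$$O(K_i)=\langle O_0(K_i)+\varepsilon_i\rangle,\qquad i=1,\dots,n .$$
The $\varepsilon_i$ are i.i.d., independent of $F$, with mean zero and variance $\sigma^2\le1$. The tick is known and satisfies $0\le\tau\le\Delta$ and $\tau+\sigma\ge\Delta^s$.

The tick and the law of the noise may vary with $n$. All results hold for sufficiently large $n$, uniformly over these choices. The last inequality excludes only errors smaller than the interpolation error $\Delta^s$. The case $\tau=0$ is the usual homoskedastic noise model, and $\sigma=0$ is pure rounding.

In the simulation designs of Vladimirov (2023), which mimic S&P 500 options, the strike spacing is \$5. A 30-day at-the-money butterfly on adjacent strikes then costs about $\theta_2\Delta^2$, which is 3 to 7 cents, and the tick is 5 cents. This makes $\tau\asymp\Delta^2$ a natural benchmark.

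### 3.2 Price, delta and RND estimators

Fix a sufficiently small $h_0$. Given $x$ and $F$, choose a direction $\iota\in\{-1,1\}$ such that $x+\iota[0,h_0]$ lies in $[\alpha,F]$ or in $[F,\beta]$. This window contains only puts or only calls. Let $W$ be a smooth function that is positive on $(0,1)$ and zero elsewhere, and put
$$\Psi(y)=\int_0^y\langle z\rangle\,dz .$$
For a bandwidth $h\le h_0$, let $\widehat P_h$ minimize
$$
\sum_iW\Big(\frac{\iota(K_i-x)}h\Big)\Big\{\Psi\big(P(K_i)\big)-O(K_i)P(K_i)\Big\}\tag{2}
$$
over polynomials $P$ of degree at most $\ell=\lceil s\rceil-1$.

For $\tau=0$ this is local polynomial regression. For $\tau>0$ the criterion is convex and piecewise linear. Its subgradients are weighted sums of the differences $\langle P(K_i)\rangle-O(K_i)$, so the rounding errors of the fit offset those of the quotes.

We select the bandwidth by a variant of the method of Lepski (1990). Let $\mathcal H=\{2^{-k}h_0:k\ge0\}\cap[L_0\Delta,h_0]$. Let $\widehat h$ be the smallest $h\in\mathcal H$ such that
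$$
\big|\widehat P^{(j)}_h(x)-\widehat P^{(j)}_{h'}(x)\big|\le2C_*(h')^{s-j}\quad\text{for all }h'\in\mathcal H,\ h'\ge h,\ j=0,1,2 .\tag{3}
$$
Here $L_0$ and $C_*$ are sufficiently large constants that do not depend on the noise.

Set $\widehat C(K)=\widehat P_{\widehat h}(K)$ for a window of calls, and $\widehat C(K)=\widehat P_{\widehat h}(K)+F-K$ for a window of puts. The estimators are
$$
\widehat\theta_0(x)=\widehat C(x),\qquad\widehat\theta_1(x)=\frac{\widehat C(x)-x\widehat C'(x)}F,\qquad\widehat\theta_2(x)=\widehat C''(x),
$$
truncated to $[0,F_+]$, $[0,1]$ and $[0,B/F_-]$, respectively.

### 3.3 Optimal rates

Define
$$
h_n=\Big(\frac\tau n\Big)^{\frac1{s+1}}+\Big(\frac{\sigma^2+\sigma\tau}n\Big)^{\frac1{2s+1}} .
$$
Assumption 3 implies $h_n\gtrsim\Delta$ and $h_n\to0$. The following is our main result.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $j\in\{0,1,2\}$.*

*(i) The estimators of Section 3.2 satisfy*
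$$
\sup_{x\in[\alpha,\beta]}\ \sup_{\mu\in\mathcal M}\ \mathbb E\big|\widehat\theta_j(x)-\theta_j(x)\big|\lesssim h_n^{\,s-j}.
$$

*(ii) If the noise is zero or Gaussian, then for each fixed $x\in[\alpha,\beta]$,*
$$
\inf_{\widetilde\theta}\ \sup_{\mu\in\mathcal M}\ \mathbb E\big|\widetilde\theta-\theta_j(x)\big|\gtrsim h_n^{\,s-j}.
$$
*The infimum is over all estimators, including those that know $\sigma$.*

The proofs of all results in Sections 2–4 are in Appendix A. The theorem distinguishes three regimes. Write $\sigma_*=(\tau/n)^{s/(s+1)}$ and suppose $\tau\ge\Delta^s$.

| Noise level | Minimax rate for the RND |
|---|---|
| $\sigma\le\sigma_*$ | $(\tau/n)^{p/(p+3)}$ |
| $\sigma_*\le\sigma\le\tau$ | $(\sigma\tau/n)^{p/(2p+5)}$ |
| $\sigma\ge\tau$ | $(\sigma^2/n)^{p/(2p+5)}$ |

In the middle regime, a fraction of about $\sigma/\tau$ of the prices lies within $\sigma$ of a rounding threshold. Each of these carries Fisher information of order $\sigma^{-2}$, which explains the effective variance $\sigma\tau$.

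The local estimates need not fit together into an arbitrage-free curve. Appendix B.1 gives an arbitrage-free version with the same rates in integrated absolute error.

### 3.4 Bounds under pure rounding

When $\sigma=0$, the quotes also yield intervals that cover the truth with certainty. Let $\mathcal I_j(x)$ be the set of values of $\theta_j(x)$ over all laws in $\mathcal M$ whose rounded prices, at the observed $F$, equal the quotes. The constraints are convex and the target is linear in the law, so this set is an interval.

**Proposition 2.** *Under Assumptions 1–3 with $\sigma=0$, the interval $\mathcal I_j(x)$ contains $\theta_j(x)$. Uniformly in $x$ and $\mu$, its expected length is $\lesssim(\tau/n)^{(s-j)/(s+1)}$.*

Any rule that picks a law in $\mathcal M$ reproducing the quotes is therefore rate-optimal.

### 3.5 Linear estimators

Call an estimator *linear* if it has the form $w_0+\sum_iw_iO(K_i)$. The weights may depend on $F$ and on the design, but not on the quotes. The iCOS estimators with a given number of expansion terms are of this form.

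**Proposition 3.** *Suppose Assumptions 1–3 hold and $\Delta^s\le\tau\lesssim\Delta^2$. For each fixed $x\in[\alpha,\beta]$ and $j\in\{0,1,2\}$, every linear estimator $\widetilde\theta$ satisfies*
$$
\sup_{\mu\in\mathcal M}\mathbb E\big|\widetilde\theta-\theta_j(x)\big|\gtrsim(\tau^2/n)^{\frac{s-j}{2s+1}} .
$$

For linear methods, rounding is thus at least as harmful as independent noise of size $\tau$. With $\sigma=0$ and $\tau\asymp\Delta^2$, their RND error is at best of order $n^{-5p/(2p+5)}$. The minimax rate is $n^{-3p/(p+3)}$, which is faster for every $p>0$.

## 4 Errors in the VIX

Up to scaling, the squared VIX for a single maturity is a linear estimator of the corridor implied variance
$$
\Theta=\frac2T\int_\alpha^\beta\frac{O_0(K)}{K^2}\,dK .
$$
Jiang and Tian (2007) study its approximation errors, and Vladimirov (2023) separates its observation and discretization errors empirically. Let $\widehat\Theta$ be obtained by replacing $O_0(K)$ with $\widehat\theta_0(K)-(F-K)_+$, and put
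$$r_n=\frac\tau n+\Big(\frac{\sigma^2+\sigma\tau}n\Big)^{1/2}.$$

**Proposition 4.** *Under Assumptions 1–3, the following bounds hold for the worst-case mean absolute error over $\mathcal M$ in estimating $\Theta$.*

*(i) The error of $\widehat\Theta$ is $\lesssim r_n^{s/(s+1)}$.*

*(ii) If the noise is zero or Gaussian, the error of every estimator is $\gtrsim r_n$.*

*(iii) If $0<\tau\lesssim\Delta^2$, the error of every linear estimator is $\gtrsim\tau/\sqrt n$.*

Take again $\sigma=0$ and $\tau\asymp\Delta^2$. No choice of quadrature weights brings the error below the order $n^{-5/2}$. The estimator $\widehat\Theta$ does better for every $p>3$, and its exponent approaches the limit $3$ imposed by (ii) as $p$ grows. For finite $p$, the bounds in (i) and (ii) do not match, and we do not determine the exact rate for $\Theta$.

## 5 Conclusion

We have found the minimax rates for option prices, deltas and the RND from rounded quotes with zero or Gaussian noise, under homogeneity and a continuously distributed forward. When the tick dominates both the noise and the interpolation error, the quotes are more informative than the usual error model suggests. A convex modification of local polynomial regression extracts this information without knowledge of the noise.

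The analysis uses equidistant strikes, identically distributed noise and known smoothness, and it does not model the bid–ask spread. Limit distributions and finite-sample performance remain to be studied.

## Appendix A. Proofs

We use two standard results.

**Stationary phase** (Sogge, 1993, Theorem 1.1.1). Let $g$ and the real function $\psi$ be smooth. Suppose $\psi(0)=0$ and $|\psi'(z)|\asymp|z|$ on a bounded interval containing $0$ and the support of $g$. Then, for $|t|\ge1$,
$$\Big|\partial_t^i\int g(z)e(t\psi(z))\,dz\Big|\lesssim|t|^{-1/2-i}.$$
The constant depends only on $i$, the interval, the constants in $\asymp$, and bounds on finitely many derivatives of $g$ and $\psi$.

**Selberg polynomials** (Montgomery, 1994, Chapter 1). For an arc $\mathcal A\subset\mathbb R/\mathbb Z$ and an integer $H\ge1$, there are trigonometric polynomials $S^-\le\mathbf 1_{\mathcal A}\le S^+$ of degree at most $H$ with means $|\mathcal A|\pm1/(H+1)$. For $m\ne0$, their $m$-th coefficients have modulus at most $1/(H+1)+\min(|\mathcal A|,1/(\pi|m|))$.

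### A.1 Lattice points near dilated curves

Write $[k,k']=k_1k_2'-k_2k_1'$ for $k,k'\in\mathbb R^2$. A *frame* is a pair of smooth curves $\gamma,\gamma^*:I\to\mathbb R^2$ with
$$
[\gamma^*,\gamma]=1,\qquad\gamma'=\lambda\gamma^*,\qquad(\gamma^*)'=\lambda^*\gamma .
$$
We require that $\lambda$, $\lambda^*$ and all four coordinates have modulus $\asymp1$, and that the $j$-th derivatives of $\lambda$ and $\lambda^*$ are $\lesssim_jh^{-j}$. The constants in these bounds are fixed throughout, and $h$ is small.

If $(\gamma,\gamma^*)$ is a frame, so are $(-\gamma,-\gamma^*)$ and the dual pair $(\gamma^*,-\gamma)$, with the same constants. The $j$-th derivatives of both curves are $\lesssim h^{1-j}$ for $j\ge1$. Differentiation in $u$ shows that, for small $|u-v|$,
$$
[\gamma^*(v),\gamma(u)]=1+O(|u-v|^2),\qquad\big|[\gamma^*(v),\gamma^*(u)]\big|\asymp|u-v| ,\tag{A.1}
$$
and that the second bracket changes sign at $u=v$. Since $(\gamma_2/\gamma_1)'=-\lambda/\gamma_1^2$, the map $(\rho,u)\mapsto\rho\gamma(u)$ is injective for $\rho>0$.

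Let $\Lambda=a\mathbb Z\times a^{-1}\mathbb Z$ with $a\ge1$. No constant below depends on $a$. For a compact interval $J\subset\operatorname{int}I$, let $J^+$ denote its $Ch$-neighborhood, where $C$ is a large constant. We compare two quantities.

The first is a pair count. For $R>0$ put $\delta_R=1/(a+Rh)$. A *cell* is a rectangle $[l\delta_R,(l+1)\delta_R)\times[\nu h,(\nu+1)h)$ with $l,\nu\in\mathbb Z$. Its *occupancy* is the number of points $\rho\gamma(u)\in\Lambda$ with $(\rho,u)$ in the cell, $R\le\rho<2R$ and $u\in J$. Let $N(R,J)$ be the supremum over all frames of the sum of the squared occupancies, and put
$$N^*(R,J)=\sup_{0<S\le R}S^{-2}N(S,J).$$

The second is a sum along the curve. Suppose $\gamma_1>0$ and $L:=Rh/a\ge1$. For $t_0\in\mathbb R$, a 1-periodic function $\Phi$, and $V$ in a fixed bounded subset of $C_c^\infty(\mathbb R)$, put
$$
X_R(\rho)=\sum_{u\in I:\ \rho\gamma_1(u)\in t_0+a\mathbb Z}V\Big(\frac{\rho\gamma_1(u)-R}{Rh}\Big)\,\Phi\big(a\rho\gamma_2(u)\big).
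$$
We consider $\rho$ in the interval $\mathcal P_R(J)=\{R/\gamma_1(u):u\in J\}$.

**Lemma 1.** *If $\Phi(y)=\sum_{0<|m|\le H}b_me(my)$ with $|b_m|\le1$ and $1\le H\le L$, then*
$$
\frac1R\int_{\mathcal P_R(J)}|X_R(\rho)|^2\,d\rho\lesssim LH\big(1+N^*(CRh,J^+)\big).
$$

*Proof. Step 1: Poisson summation.* Apply Poisson summation in the first coordinate and then take $u$ as the variable of integration. This gives
$$
X_R(\rho)=L\sum_kb_k\Omega_k(\rho),\qquad\Omega_k(\rho)=\frac1h\int g(\rho,u)\,e\big(\rho[k,\gamma(u)]\big)\,du .
$$
Here $k=(ma,l/a)$ runs over the points of $\Lambda$ with $0<|m|\le H$, the coefficients are $b_k=b_me(lt_0/a)$, and
$$g(\rho,u)=\frac\rho R\,|\gamma_1'(u)|\,V\Big(\frac{\rho\gamma_1(u)-R}{Rh}\Big).$$
For $\rho\asymp R$, all derivatives $(Rh\,\partial_\rho)^i(h\,\partial_u)^jg$ are bounded.

Let $u_\nu=\nu h$ run over the multiples of $h$ within distance $h$ of $J$. Cover $\mathcal P_R(J)$ by intervals $\mathcal P_\nu$ of length $\asymp Rh$ centered at $R/\gamma_1(u_\nu)$. For $\rho$ in the doubled interval $2\mathcal P_\nu$, the function $g(\rho,\cdot)$ is supported in $|u-u_\nu|\le C_1h$.

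Fix $\nu$ and write $k=\xi\gamma^*(u_\nu)+\zeta\gamma(u_\nu)$. On this support, (A.1) gives
$$
[\gamma^*(u),k]=\zeta\big(1+O(h^2)\big)+O(|\xi|h).\tag{A.2}
$$
Choose $C_2$ so large that the left side has modulus $\asymp|\zeta|$ whenever $|\zeta|>C_2|\xi|h$. Call $k$ *stationary for $\nu$* if $|\zeta|\le C_2|\xi|h$ and $Rh^2|\xi|\ge1$.

*Step 2: individual integrals.* We claim that on $2\mathcal P_\nu$,
$$
\Omega_k(\rho)=e(\rho\omega_k)A_k(\rho),\qquad|(Rh\,\partial_\rho)^iA_k|\lesssim w_k\quad(i=0,1,2),\tag{A.3}
$$
with $\omega_k$ and $w_k$ defined as follows.

If $k$ is not stationary, take $\omega_k=\xi$ and $w_k=(1+Rh|\zeta|)^{-2}$. The remaining phase $\varphi(u)=[k,\gamma(u)]-\xi$ vanishes at $u_\nu$ and has derivative $-\lambda[\gamma^*,k]$. Hence
$$|\varphi^{(j)}|\lesssim(|\zeta|+|\xi|h)h^{1-j}\qquad(j\ge0).$$
Suppose $|\zeta|>C_2|\xi|h$ and $Rh|\zeta|\ge1$. Then $|\varphi'|\asymp|\zeta|$, so four integrations by parts in $u$ gain $(Rh|\zeta|)^{-4}$, while the derivatives in $\rho$ cost at most $(Rh|\zeta|)^2$. In every other non-stationary case $Rh(|\zeta|+|\xi|h)\lesssim1$, and (A.3) follows by taking absolute values.

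If $k$ is stationary, (A.1) provides $v=u_\nu+O(h)$ with $[\gamma^*(v),k]=0$. Thus
$$k=\omega_k\gamma^*(v),\qquad|\omega_k|\asymp|\xi|\asymp|k_1| .$$
The function $\psi(z)=h^{-2}\big([\gamma^*(v),\gamma(v+hz)]-1\big)$ has uniformly bounded derivatives for $|z|\lesssim1$, with $\psi(0)=0$ and $|\psi'(z)|\asymp|z|$. Moreover,
$$A_k(\rho)=\int g(\rho,v+hz)\,e\big(\rho\omega_kh^2\psi(z)\big)\,dz .$$
Stationary phase gives (A.3) with $w_k=(Rh^2|\omega_k|)^{-1/2}$.

*Step 3: almost orthogonality.* Treat the two classes of $k$ separately. Insert a smooth cutoff supported in $2\mathcal P_\nu$ and integrate by parts twice in $\rho$. By (A.3),
$$
\int_{\mathcal P_\nu}\Big|\sum_kb_k\Omega_k\Big|^2d\rho\lesssim Rh\sum_{k,k'}\frac{w_kw_{k'}}{(1+Rh|\omega_k-\omega_{k'}|)^2}\lesssim Rh\,G_\nu ,
$$
where
$$G_\nu=\sum_{r\in\mathbb Z}\Big(\sum_{k:\lfloor Rh\omega_k\rfloor=r}w_k\Big)^2 .$$
It therefore suffices to prove, for each class,
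$$
\sum_\nu G_\nu\lesssim\frac H{Lh}\big(1+N^*(CRh,J^+)\big).\tag{A.4}
$$

*Step 4: non-stationary points.* Distinct points of $\Lambda$ are at distance at least $1/a\ge1/(Rh)$. A square of side $1/(Rh)$ in the coordinates $(\xi,\zeta)$ thus contains $O(1)$ of them. The inner sums in $G_\nu$ are therefore bounded, and $G_\nu\lesssim\sum_kw_k$.

For non-stationary $k$ we have $Rh^2|\xi|\lesssim1+Rh|\zeta|$. By (A.2), $w_k\lesssim(1+Rh|[\gamma^*(u),k]|)^{-2}$ whenever $|u-u_\nu|\le h/2$. Put $\phi=\gamma_2^*/\gamma_1^*$, so that $[\gamma^*,k]=(\gamma_1^*/a)(l-ma^2\phi)$. Then
$$
\sum_\nu G_\nu\lesssim\frac1h\sum_{0<|m|\le H}\int_I\sum_{l\in\mathbb Z}\big(1+L|l-ma^2\phi(u)|\big)^{-2}\,du .
$$
As a function of $ma^2\phi(u)$, the sum over $l$ is 1-periodic with mean $2/L$. Since $|\phi'|=|\lambda^*|/(\gamma_1^*)^2\asymp1$ and $|m|a^2\ge1$, each integral is $\lesssim1/L$. This proves (A.4) for this class.

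*Step 5: stationary points.* Here $a\lesssim|\omega_k|\lesssim aH\le Rh$. For fixed $\nu$ and $r$, the points with $\lfloor Rh\omega_k\rfloor=r$ belong to $O(1)$ dyadic ranges $S\le|\omega_k|<2S$. In each range $\delta_S\gtrsim1/(Rh)$, so these points occupy $O(1)$ cells of a frame whose first curve is $\gamma^*$ or $-\gamma^*$.

Different values of $r$ give disjoint sets of points, and each cell is involved for $O(1)$ values of $\nu$. By the Cauchy–Schwarz inequality,
$$
\sum_\nu G_\nu\lesssim\sum_{S\lesssim aH,\ S\text{ dyadic}}\frac{N(S,J^+)}{Rh^2S}\lesssim\frac{aH}{Rh^2}\,N^*(CRh,J^+).
$$
Since $a/(Rh)=1/L$, this proves (A.4). $\square$

**Lemma 2.** *For fixed $A>0$ and $J$, and all sufficiently small $h$, we have $N^*(h^{-A},J)\lesssim_A1$.*

*Proof.* We may assume $\gamma_1>0$. Along a vertical line with height coordinate $y$, we have $d\rho=\gamma_1^*\,dy$. Consecutive lattice points on that line thus differ in $\rho$ by $\gtrsim1/a\ge\delta_R$. Each cell therefore contains $O(1)$ points from each vertical line.

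Let $C_3$ be a large constant, and suppose first that $Rh\le C_3a$. The points of a cell lie on $O(1)$ vertical lines, so the occupancies are bounded. Every point counted satisfies $0<|k_1|\lesssim R$ and $|k_2|\lesssim R$. If there is such a point, then $R\gtrsim a$ and their number is $\lesssim(R/a)(Ra)$. Hence $N(R,J)\lesssim R^2$.

Now suppose $L=Rh/a>C_3$. Put $H=\lfloor L/C_3\rfloor$, and take $t_0=0$ and the Fejér kernel
$$
\Phi(y)=\Big(\frac{\sin\pi Hy}{H\sin\pi y}\Big)^2=\frac1H\sum_{|m|<H}\Big(1-\frac{|m|}H\Big)e(my).
$$
It is non-negative, and at least $4/\pi^2$ within $1/(2H)$ of an integer. Take a fixed $V\ge0$ that equals one on a sufficiently long interval around zero.

To each occupied cell assign $R'\in Rh\,\mathbb Z$ within $Rh$ of the first coordinate of one of its points. Then $R'\asymp R$, so there are $O(1/h)$ possible values of $R'$. Let $\rho$ be any number in the radial side of the cell. Then $\rho\in\mathcal P_{R'}(J^+)$, and the curve $\rho\gamma$ passes within vertical distance $O(\delta_R)$ of every point of the cell. Since $a\delta_R\le1/L$ and $C_3$ is large, the vertical line through each such point contributes at least $4/\pi^2$ to $X_{R'}(\rho)$. The occupancy is therefore $\lesssim X_{R'}(\rho)$.

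Each pair $(\rho,R')$ arises from $O(1)$ cells. Averaging over $\rho$ gives
$$
N(R,J)\lesssim\sup_{\text{frames}}\ \frac1{\delta_R}\sum_{R'}\int_{\mathcal P_{R'}(J^+)}X_{R'}(\rho)^2\,d\rho .
$$
The constant term of $\Phi$ contributes $O(L/H)=O(1)$ to $X_{R'}$. Lemma 1 applies to the other terms, because $H\le R'h/a$ for large $C_3$, and their coefficients are at most $1/H\asymp1/L$. As $1/\delta_R\asymp Rh$, we obtain
$$N(R,J)\lesssim R^2\big(1+N^*(CRh,J^{++})\big).$$

The two cases together yield
$$N^*(R,J)\lesssim1+N^*(CRh,J^{++}).$$
For small $h$ we have $Ch\le h^{1/2}$. Starting from $R=h^{-A}$, at most $\lceil2A\rceil$ iterations reach $R\le1$, where the first case applies. The enlarged intervals remain in the interior of $I$ when $h$ is small. $\square$

*Proof of Proposition 1.* Put
$$\gamma=(u,o),\qquad\lambda=o-uo',\qquad\gamma^*=(1,o')/\lambda .$$
Direct differentiation shows that this is a frame, with $\lambda^*=o''/\lambda^2$. Set
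$$
a=\sqrt{\Delta/\tau},\qquad(\rho,R,t_0)=(F,x,\alpha)/\sqrt{\tau\Delta}.
$$
With the weight $t\mapsto V(xt)$, the sum in (a) is $X_R(\rho)$. The variable $\rho$ lies in $\mathcal P_R(J_0)$ and has density $\lesssim1/R$. Also, $h/\Delta\le Rh/a\lesssim h/\Delta$ and $R\le\beta/\tau\le h^{-A-1}$. Lemmas 1 and 2 give (a).

For (b), let $z>z'$. The term in parentheses equals $\tau(\mathbf 1_{\mathcal A}(y_i/\tau)-|\mathcal A|)$ for an arc with $|\mathcal A|\le(z-z')/\tau$. Since $V\ge0$, we may bound $\mathbf 1_{\mathcal A}$ on both sides by Selberg polynomials of degree $H=\lfloor L\rfloor$. The error in their means contributes $O(\tau)$ to the sum.

Their other coefficients are $\lesssim\min(\eta,1/|m|)$, where $\eta=|\mathcal A|+1/H$. Apply (a) to each dyadic range of $|m|$ and use Minkowski's inequality. These terms contribute an $L^2$ norm of order at most
$$
\tau\sum_{M\text{ dyadic}}\min(\eta,1/M)\sqrt{LM}\lesssim\tau\sqrt{L\eta}\lesssim\sqrt{L\tau(z-z')}+\tau .\qquad\square
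$$

### A.2 Upper bounds

Fix $x$, a direction $\iota$ whose window lies in $[\alpha,\beta]$, and an option type with normalized price function $o$. Put
$$y_i=Fo(K_i/F),\qquad Y_i=\langle y_i+\varepsilon_i\rangle .$$
When the estimator uses this direction and type, the $Y_i$ are the quotes in its window. There are at most four combinations, and we intersect the corresponding events below. This accounts for the dependence of the choice on $F$.

For $h\in\mathcal H$, put $t_i=\iota(K_i-x)/h$ and $L=h/\Delta$. Let $P_0$ be the Taylor polynomial of degree $\ell$ of $K\mapsto Fo(K/F)$ at $x$, and write $P_{0,i}=P_0(K_i)$.

Convolve $o$ at scale $h$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\ell$ vanish. The result $o_h$ is $h$-regular and satisfies $|o_h-o|\lesssim h^s$ on $I$, uniformly over $\mathcal M$. Put $\bar y_i=Fo_h(K_i/F)$. There is a constant $C_0\ge2$ such that, in the window,
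$$|y_i-\bar y_i|\le b,\qquad|P_{0,i}-\bar y_i|\le b,\qquad\text{where }b=C_0h^s .$$

For $\tau>0$, let $D(y)$ be the distance from $y$ to the rounding thresholds $\tau(\mathbb Z+1/2)$. By (1), $\bar y_i$ is monotone in $F$ with derivative of modulus $\asymp1$. It thus has a bounded density on a bounded interval, and
$$
\mathbb P\big(D(\bar y_i+z)\le t\big)\lesssim\min(1,t/\tau)\qquad(z\in\mathbb R,\ t\ge0).\tag{A.5}
$$
The same bound holds for $O_0(K_i)$, which consists of two such monotone pieces. Finally, put
$$\pi(h)=\frac{\tau\Delta}{h^{s+1}}+\frac{(\sigma^2+\sigma\tau)\Delta}{h^{2s+1}} .$$

**Lemma 3.** *Fix $M>0$ and a smooth non-zero $V\ge0$ supported in $[0,1]$, and put $V_i=V(t_i)$. If $L_0$ is large, then for $h\in\mathcal H$ and each $z$ with $|z|\le Mb$, the inequality*
$$
\Big|\sum_iV_i\big(\langle P_{0,i}+z\rangle-z-Y_i\big)\Big|\le3b\sum_iV_i\tag{A.6}
$$
*fails with probability $\lesssim\pi(h)$.*

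*Proof.* For large $L_0$ we have $\sum_iV_i\asymp L$. If $\tau<h^s$, each term in parentheses differs from $-\varepsilon_i$ by at most $2b+\tau\le5b/2$. Chebyshev's inequality then gives the bound $O(\sigma^2/(Lb^2))$.

Let $\tau\ge h^s$. Rounding is monotone, so the sum in (A.6) is at most $2b\sum_iV_i+Z$, where
$$
Z=\sum_iV_i\big(\langle\bar y_i+z+b\rangle-\langle\bar y_i-b+\varepsilon_i\rangle-z-2b\big).
$$
The noise is centered and identically distributed. Hence $\mathbb E[Z\mid F]$ is the average, over a single copy $\varepsilon$ of the noise, of
$$\sum_iV_i\big(\langle\bar y_i+z+b\rangle-\langle\bar y_i-b+\varepsilon\rangle-(z+2b-\varepsilon)\big).$$
Jensen's inequality and Proposition 1(b), with $A=s$, give
$$\mathbb E\big[\mathbb E[Z\mid F]^2\big]\lesssim L\tau(b+\sigma)+\tau^2 .$$

Next, $\langle y+\varepsilon\rangle-\langle y\rangle$ has modulus at most $|\varepsilon|+\tau$ and vanishes unless $D(y)\le|\varepsilon|$. By (A.5), its mean square at $y=\bar y_i-b$ is $\lesssim\sigma^2+\sigma\tau$. Conditional independence gives
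$$\mathbb E\operatorname{Var}(Z\mid F)\lesssim L(\sigma^2+\sigma\tau).$$
Chebyshev's inequality now yields $\mathbb P(Z>b\sum_iV_i)\lesssim\min(1,\pi(h)+\pi(h)^2)\lesssim\pi(h)$. The lower tail follows by replacing $b$ with $-b$ in $Z$. $\square$

**Lemma 4.** *There are events $\mathcal E_h$ with $\mathbb P(\mathcal E_h^c)\lesssim\pi(h)$ on which every minimizer of (2) satisfies*
$$\big|\widehat P_h^{(j)}(x)-P_0^{(j)}(x)\big|\le C_*h^{s-j},\qquad j=0,1,2 .$$

*Proof.* Minimizers exist because $\Psi$ grows quadratically and more than $\ell$ strikes have positive weight.

Divide $[0,1]$ into $4\ell^2$ equal intervals. In the $r$-th interval, choose a smooth non-zero function $V^{(r)}$ supported there, with $0\le V^{(r)}\le W$. Let $\mathcal E_h$ be the event that (A.6) holds for $z\in\{0,\pm Mb\}$ and for all the weights $V^{(r)}(t)$ and $W(t)t^k$, $0\le k\le\ell$. The constant $M$ is chosen below.

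Let $Q$ be a polynomial of degree at most $\ell$ with $\sup_{[0,1]}|Q|=1$. Markov's inequality for polynomials gives $|Q'|\le2\ell^2$. Hence $|Q|\ge1/2$ throughout one of the intervals, say the $r$-th.

Write $Q_i=Q(t_i)$ and $W_i=W(t_i)$. Restrict (2) to the polynomials $P_0+\eta Q$, where $Q$ is read in the variable $t$. A subgradient at $\eta=2Mb$ is
$$
\sum_iW_iQ_i\big(\langle P_{0,i}+2MbQ_i\rangle-\langle P_{0,i}\rangle\big)+\sum_iW_iQ_i\big(\langle P_{0,i}\rangle-Y_i\big).
$$
Every term of the first sum is non-negative. Keeping only the $r$-th interval and using monotonicity and (A.6), we find that this sum is at least $\frac12(M-6)b\sum_iV^{(r)}(t_i)$. Expanding $Q$ in monomials shows that the second sum is $O(bL)$, with a constant independent of $M$.

Fix $M>6$ so large that the subgradient is positive for every $Q$. By convexity, every minimizer is then within $2Mb$ of $P_0$ throughout the window. Markov's inequality bounds the derivatives. $\square$

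*Proof of Theorem 1(i).* On $\mathcal E_{h_0}$, let $h^*$ be the smallest $h\in\mathcal H$ such that $\mathcal E_{h'}$ holds for all $h'\ge h$ in $\mathcal H$. By Lemma 4, $h^*$ satisfies (3), so $\widehat h\le h^*$. Using (3) with $h'=h^*$ gives
$$\big|\widehat P^{(j)}_{\widehat h}(x)-P_0^{(j)}(x)\big|\le3C_*(h^*)^{s-j}.$$
Hence $|\widehat\theta_j(x)-\theta_j(x)|\lesssim(h^*)^{s-j}$. Outside $\mathcal E_{h_0}$, truncation keeps the error bounded.

If $h^*=h$, then either $h=\min\mathcal H\lesssim h_n$ or $\mathcal E_{h/2}$ fails. For $h\ge h_n$ we have $\pi(h/2)\lesssim(h_n/h)^{s+1}$. The risk is therefore of order at most
$$
h_n^{s-j}+\sum_{h\in\mathcal H,\ h\ge h_n}h^{s-j}\Big(\frac{h_n}h\Big)^{s+1}+h_n^{s+1}\lesssim h_n^{s-j}.\tag{A.7}
$$
$\square$

*Proof of Proposition 2.* The true law reproduces the quotes, which gives coverage. Work on $\mathcal E_h$. Take another law in $\mathcal M$ that reproduces the quotes, with prices $y_i'$ and Taylor polynomial $P_1$. Then $|y_i'-P_1(K_i)|\le2b$ in the window.

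Suppose that $|P_1-P_0|$ exceeds $2(M+2)b$ somewhere in the window. On one of the intervals of Lemma 4, either $y_i'\ge P_{0,i}+Mb$ for all $i$ or $y_i'\le P_{0,i}-Mb$ for all $i$. In the first case, (A.6) gives
$$
0=\sum_iV^{(r)}(t_i)\big(\langle y_i'\rangle-Y_i\big)\ge(M-3)b\sum_iV^{(r)}(t_i)>0,
$$
a contradiction. The second case is symmetric. Thus $\mathcal I_j(x)$ has length $\lesssim h^{s-j}$ on $\mathcal E_h$, and the summation (A.7) completes the proof. $\square$

### A.3 Lower bounds

Let $c_0$ be the normalized call function of $\mu_0$. If $G$ is smooth and supported in $I$, adding $G''$ to the density preserves its mass and mean, and adds $G$ to both the call and the put function. The new law belongs to $\mathcal M$ when $\|G\|_{C^s}$ is small.

Fix a non-zero $g\in C_c^\infty(0,1)$ and a small constant $\kappa>0$. We use the family
$$
c_\omega(u)=c_0(u)+\kappa h^s\sum_\nu\omega_\nu\,g(u/h-\nu),\tag{A.8}
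$$
where the sum is over the intervals $[\nu h,(\nu+1)h]\subset I$ and the $\omega_\nu\in\{0,1\}$ are independent fair bits. All these functions come from laws in $\mathcal M$.

Choose a closed interval $\mathcal T\subset(0,1)$ of positive length on which $g$, $g'$ and $g''$ have no zeros. Let $\mathcal G$ be the event that the fractional part of $x/(Fh)$ lies in $\mathcal T$. Since $x/F$ has a density, $\mathbb P(\mathcal G)\to|\mathcal T|$ as $h\to0$.

Given $F$, call the bit with index $\lfloor x/(Fh)\rfloor$ *active*. On $\mathcal G$, flipping the active bit changes $\theta_j(x)$ by $\gtrsim\kappa h^{s-j}$. It changes prices by $O(\kappa h^s)$, and only at strikes within $O(h)$ of $x$. No other bit affects the prices that it changes.

**Lemma 5.** *Let the noise be zero or Gaussian. Let $\Pi_y$ be the law of $\langle y+\varepsilon\rangle$ for fixed $y$, and let $d_H$ denote the Hellinger distance. If $y=O_0(K_i)$ is computed under $\mu_0$, then for $\eta>0$,*
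$$
\mathbb E\sup_{|z|\le\eta}d_H^2(\Pi_y,\Pi_{y+z})\lesssim\min\Big(\frac\eta\tau,\frac{\eta^2}{\sigma^2+\sigma\tau}\Big),
$$
*where the expectation is over $F$ and division by zero gives $\infty$.*

*Proof.* For $\tau=0$ this is the usual Gaussian bound. Let $\tau>0$. Using the same $\varepsilon$ in both laws shows that the supremum is at most $2\,\mathbb P(D(y+\varepsilon)\le\eta\mid F)$. The first bound follows from (A.5). If $\eta>\sigma$, the second bound follows from the first when $\tau>\sigma$, and it is trivial when $\tau\le\sigma$.

Let $\eta\le\sigma$ and write $\varepsilon=\sigma\xi$. For fixed $y$, the Fisher information of $\Pi_y$ is
$$
\mathcal J(y)=\sigma^{-2}\,\mathbb E\big[\mathbb E[\xi\mid\langle y+\sigma\xi\rangle]^2\big]\le\sigma^{-2}.
$$
Suppose $D(y)\ge\sigma$. The event $\mathcal B=\{\langle y+\sigma\xi\rangle\ne\langle y\rangle\}$ is contained in $\{|\xi|\ge D(y)/\sigma\}$ and has probability below $1/2$. On $\mathcal B$ we use Jensen's inequality. On its complement we use $\mathbb E[\xi\mathbf 1_{\mathcal B^c}]=-\mathbb E[\xi\mathbf 1_{\mathcal B}]$ and the Cauchy–Schwarz inequality. This gives
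$$\mathcal J(y)\le2\sigma^{-2}\mathbb E[\xi^2\mathbf 1_{\mathcal B}]\le6/D(y)^2 .$$

Thus $\mathcal J(y)\lesssim(\sigma+D(y))^{-2}$ for all $y$. For $|z|\le\eta\le\sigma$,
$$d_H^2(\Pi_y,\Pi_{y+z})\le\frac{\eta^2}4\sup_{|z'|\le\sigma}\mathcal J(y+z')\lesssim\frac{\eta^2}{(\sigma+D(y))^2}.$$
By (A.5), the expectation of the right side is $\lesssim\eta^2\min(\sigma^{-2},(\sigma\tau)^{-1})$. $\square$

*Proof of Theorem 1(ii).* Use the prior (A.8) with $h=h_n$. Given $F$ and the bits, the quotes are independent. Consider the squared Hellinger distance between the two conditional laws of the quotes that differ in the active bit. It does not depend on the other bits. By subadditivity and Lemma 5, applied to the $O(h/\Delta)$ strikes near $x$, its expectation is
$$
\lesssim\kappa\min\Big(\frac{h^{s+1}}{\tau\Delta},\frac{h^{2s+1}}{(\sigma^2+\sigma\tau)\Delta}\Big)\lesssim\kappa .
$$
Take $\kappa$ small. By Markov's inequality, there is a set of values of $F$ of probability at least $|\mathcal T|/2$ on which $\mathcal G$ holds and the total variation distance is at most $1/2$. On this set, the two-point inequality bounds the conditional Bayes risk below by a multiple of $h^{s-j}$. The worst-case risk is at least the Bayes risk. $\square$

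*Proof of Proposition 3.* Use (A.8) with $h=(\tau^2\Delta)^{1/(2s+1)}\ge\Delta$. Add to $c_\omega$ the function
$$
\chi(u)\big(\vartheta_0+\vartheta_1u+\vartheta_2u^2\big),\tag{A.9}
$$
where $\chi$ is smooth, supported in $I$ and equal to one on $J_0$, and $\vartheta$ is independent of everything else and uniform on $[-\kappa,\kappa]^3$. Fix $\kappa$ small enough that this prior is supported in $\mathcal M$.

Condition on $F$, $\omega$ and the noise. Then
$$\frac{O_0(K_i)+\varepsilon_i}\tau=d_i+v_0+v_1i+v_2i^2,$$
where the $d_i$ are constants and $v$ is a triangular linear function of $\vartheta$. Since $\tau\lesssim\Delta^2$, the variable $v_2$ is uniform on an interval of length $\gtrsim1$. The variable $v_1$ given $v_2$, and the variable $v_0$ given $(v_1,v_2)$, are uniform on intervals whose lengths tend to infinity.

Write the estimation error as $Z_0+Z_1$, where
$$Z_0=w_0+\sum_iw_i\big(O_0(K_i)+\varepsilon_i\big)-\theta_j(x)$$
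and $Z_1$ is the weighted sum of the rounding errors. Put $\|w\|^2=\sum_{i\ge1}w_i^2$. If $(v_0,v_1)$ were uniform modulo one, the rounding errors would be centered and pairwise independent for each $v_2$. Its actual conditional density modulo one is bounded, so
$$\mathbb E|Z_1|\lesssim\tau\|w\| .\tag{A.10}$$

As a function of $v_0$, the term $Z_0$ is affine and $Z_1$ is 1-periodic. The first Fourier coefficient of $Z_1$ has modulus $\tau|S|/(2\pi)$, where
$$S=\sum_iw_i\,e(d_i+v_1i+v_2i^2).$$
For any $t$, integration against $(1-|v_0-t|)_+\,e(-v_0)$ annihilates affine functions and extracts this coefficient. Filling the range of $v_0$ with disjoint intervals of length two, up to a remainder, therefore gives $\mathbb E|Z_0+Z_1|\gtrsim\tau\,\mathbb E|S|$.

Averaging over $v_1$ gives $\mathbb E|S|^2\gtrsim\|w\|^2$. The pair $(v_1,v_2)$ has a bounded density modulo one, and the values $i+i'$ and $i^2+i'^2$ determine $\{i,i'\}$. Hence $\mathbb E|S|^4\lesssim\|w\|^4$, and Hölder's inequality gives $\mathbb E|S|\gtrsim\|w\|$. Combining this with (A.10) and the triangle inequality,
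$$
\mathbb E|Z_0+Z_1|\gtrsim\tau\|w\|+\mathbb E|Z_0| .\tag{A.11}
$$

Now average over the bits and the noise. On $\mathcal G$, flipping the active bit changes $Z_0$ in modulus by at least
$$C^{-1}h^{s-j}-Ch^s(h/\Delta)^{1/2}\|w\|=C^{-1}h^{s-j}-C\tau\|w\| .$$
By (A.11), the Bayes risk given $F$ is then $\gtrsim h^{s-j}$ whatever the value of $\|w\|$. Integrating over $F$ completes the proof. $\square$

*Proof of Proposition 4.* Integrating Theorem 1(i) over $x$ bounds the risk of $\widehat\Theta$ by a multiple of $h_n^s\lesssim r_n^{s/(s+1)}$. This proves (i).

Fix a smooth $g_0\ge0$ supported in $I$ with $g_0(1)>0$. The call functions $c_0$ and $c_0+\eta g_0$ give values of $\Theta$ that differ by $\gtrsim\eta$ for every $F$.

For (ii), take $\eta=\kappa r_n$. By Lemma 5, summed over all $n$ strikes, the expected squared Hellinger distance is $O(\kappa)$. The two-point inequality gives the claim for small $\kappa$.

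For (iii), take $\eta=\kappa\tau\sqrt\Delta$, choose one of the two functions by a fair bit, and add (A.9). The derivation of (A.11) is unchanged, with $\Theta$ in place of $\theta_j(x)$. Flipping the bit changes $Z_0$ by at least $C^{-1}\tau\sqrt\Delta-C\tau\|w\|$, which proves the claim. $\square$

## Appendix B. Additional results

### B.1 Arbitrage-free estimates

Suppose Assumptions 1–3 hold. Choose $\widehat\mu\in\mathcal M$ whose call price curve minimizes, to within $\Delta^s$, the $L^1[\alpha,\beta]$ distance from $\widehat\theta_0$. Let $G$ be the difference between this curve and the true one. Theorem 1(i) and the triangle inequality give $\mathbb E\|G\|_1\lesssim h_n^s$.

The function $G$ has bounded $C^s$ norm. Taylor expansion on intervals of length $\asymp h$, together with the equivalence of norms on polynomials of degree $\ell$, gives
$$\|G^{(j)}\|_1\lesssim h^{-j}\|G\|_1+h^{s-j},\qquad j=0,1,2 .$$
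Take $h=h_n$. The prices, deltas and RND of the single law $\widehat\mu$ then have expected integrated absolute errors $\lesssim h_n^{s-j}$.

### B.2 A fixed forward price

Let $\sigma=0$ and $0<\tau=o(\Delta^2)$, and suppose that $F\ne x$ is a fixed number in $[F_-,F_+]$. Take $B$ so large that some law with a constant density near $x/F$ satisfies the bounds of Assumption 2 strictly. Near $x$, its prices measured in ticks are a quadratic polynomial in $i$.

A perturbation (A.9) with $\vartheta=O(\tau/\Delta^2)$ makes the three coefficients of this polynomial integers, so all prices near $x$ are exact multiples of $\tau$. Now add a bump around $x/F$ of width $\tau^{1/s}$ and height a small multiple of $\tau$. The law stays in $\mathcal M$ and no quote changes, while $\theta_j(x)$ can be moved by $\gtrsim\tau^{(s-j)/s}$.

The minimax error at a fixed forward is therefore $\gtrsim\tau^{(s-j)/s}$. When $\tau/\Delta^s\to\infty$, this is of larger order than the rate in Theorem 1.

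## References

Aït-Sahalia, Y., and Duarte, J. (2003). Nonparametric option pricing under shape restrictions. *Journal of Econometrics*, 116, 9–47.

Aït-Sahalia, Y., and Lo, A. W. (1998). Nonparametric estimation of state-price densities implicit in financial asset prices. *Journal of Finance*, 53, 499–547.

Alexander, C., and Nogueira, L. M. (2007). Model-free hedge ratios and scale-invariant models. *Journal of Banking and Finance*, 31, 1839–1861.

Andersen, T. G., Fusari, N., Todorov, V., and Varneskov, R. T. (2021). Spatial dependence in option observation errors. *Econometric Theory*, 37, 205–247.

Bates, D. S. (2005). Hedging the smirk. *Finance Research Letters*, 2, 195–200.

Breeden, D. T., and Litzenberger, R. H. (1978). Prices of state-contingent claims implicit in option prices. *Journal of Business*, 51, 621–651.

Delattre, S., and Jacod, J. (1997). A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. *Bernoulli*, 3, 1–28.

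Hall, P., and Raimondo, M. (1997). Approximating a line thrown at random onto a grid. *Annals of Applied Probability*, 7, 648–665.

Hall, P., and Raimondo, M. (1998). On global performance of approximations to smooth curves using gridded data. *Annals of Statistics*, 26, 2206–2217.

Huang, J.-J. (2020). The density of rational points near hypersurfaces. *Duke Mathematical Journal*, 169, 2045–2077.

Jiang, G. J., and Tian, Y. S. (2007). Extracting model-free volatility from option prices: An examination of the VIX index. *Journal of Derivatives*, 14, 35–60.

Jirak, M., Meister, A., and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics*, 42, 1970–2002.

Korostelev, A. P., and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 454–466.

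Li, Y., and Mykland, P. A. (2015). Rounding errors and volatility estimation. *Journal of Financial Econometrics*, 13, 478–504.

Lim, T., and Zhang, Y. (2026). Random basket quotes: Minimax distributional recovery and price estimation. arXiv:2611.41688.

Lu, J., and Qu, Z. (2021). Sieve estimation of option-implied state price density. *Journal of Econometrics*, 224, 88–112.

Montgomery, H. L. (1994). *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Rapp, J., Dawson, R. M. A., and Goyal, V. K. (2019). Estimation from quantized Gaussian measurements: When and how to use dither. *IEEE Transactions on Signal Processing*, 67, 3424–3438.

Robert, O., and Sargos, P. (2006). Three-dimensional exponential sums with monomials. *Journal für die reine und angewandte Mathematik*, 591, 1–20.

Sogge, C. D. (1993). *Fourier Integrals in Classical Analysis*. Cambridge University Press.

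Thao, N. T., and Vetterli, M. (1994). Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates. *IEEE Transactions on Signal Processing*, 42, 519–531.

Vladimirov, E. (2023). iCOS: Option-implied COS method. arXiv:2309.00943.
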